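# Optimal Kidney Allocation with Patient Choice: An Exact Incentive Condition and a Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

This paper studies the sequential assignment of $n$ random kidneys to $n$ patients who may decline offers. Su and Zenios (2005) proved that a partition policy is asymptotically optimal when patients cannot decline. They also gave a sufficient condition for acceptance when a refusal sends the patient to position $K$. That penalty amounts to dealing kidneys in rotation to $K$ "lanes." We optimize over all dealing rules, assuming that information is public and that dealing does not depend on patients' responses.

For a given partition and any bounded nonnegative rewards, we obtain a necessary and sufficient incentive compatibility condition, together with an explicit rule that uses the fewest lanes. Let $H\le n$ be the discounted length of the horizon. When rewards are bounded away from zero, $O(H^{1/3})$ lanes per patient type implement every allocation policy, including the exactly optimal one, with no refusals and no loss. For general rewards, logarithmically more lanes keep the total loss within the maximum reward of one transplant. Asymptotic optimality is also attainable without penalties, by splitting each type into a number of waiting lists that is large compared with $H^{1/3}$. When rewards have bounded densities, the order $H^{1/3}$ is necessary in both settings.

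*Subject classifications:* kidney allocation: patient choice, incentive compatibility; assignment models: sequential, stochastic; majorization.

## 1. Introduction

A transplant candidate who expects a better kidney later has a reason to refuse the one on offer, and refused kidneys are often lost. A planner can discourage refusals by limiting each candidate's access to future offers. This paper determines how much access must be limited in order to carry out an optimal allocation.

Su and Zenios (2005), hereafter SZ, studied patient choice in the sequential stochastic assignment model of Derman et al. (1972). Their Theorem 1 shows that a partition policy loses $o(n)$ relative to the exact optimum, provided that every offer must be accepted. Their Theorem 2 gives a sufficient condition for acceptance as $n\to\infty$ when a refusal moves a candidate to position $K$. Their second-best policy meets this condition by changing the partition, possibly discarding kidneys.

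We start from a different description of that penalty. A candidate who keeps refusing, while the others accept, sees every $K$th kidney allocated to her type, apart from end effects. In effect, kidneys are dealt in rotation to $K$ lanes and she stays in her lane. We allow the planner to deal in any way that does not depend on candidates' responses. With $n$ lanes every offer can be final, so the question is how few lanes are enough.

The analysis has three parts.

First, we strengthen Theorem 1 of SZ. We drop compulsory acceptance and reduce the loss from $o(n)$ to a constant, or to zero if rewards are bounded away from zero. The number of lanes is the cube root of the effective horizon, up to logarithmic factors in the former case. For rewards with bounded densities, a smaller order forces almost all kidneys to be lost.

Second, we replace the sufficient condition of SZ by one that is necessary and sufficient at every finite $n$.

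Third, for continuous positive reward densities on an interval bounded away from zero, we find the leading constant in the least number of lanes. We do so for undiscounted long horizons, and for unbounded horizons as the discount factor tends to one.

Later work on allocation without choice has greatly sharpened the $o(n)$ bound. Regret against perfect hindsight is bounded for finitely many arrival types (Arlotto and Gurvich 2019, Vera and Banerjee 2021). For continuous types it is logarithmic, squared logarithmic, or polynomial, depending on the distribution (Besbes et al. 2022, Chen and Wang 2025, Zhang 2026). These results assume that assignments are accepted. Our Theorem 1 transfers any such guarantee for the present model to patients who can refuse, and it applies equally to the optimal dynamic program.

Among studies of waiting lists with choice, Su and Zenios (2004) show that last-come-first-served priority removes the externality of refusals among homogeneous patients. Su and Zenios (2006) use separate queues to screen private information. Leshno (2022) uses randomized priority to shape acceptance decisions, and Schummer (2021) examines restrictions on the right to defer. Other designs are studied by Arnosti and Shi (2020), Ata et al. (2021), and Agarwal et al. (2021). We know of no earlier exact characterization of the required number of lanes, or of the cube-root threshold.

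Several of our tools are classical. Continuation values serve as state variables, as in Abreu et al. (1990) and, for allocation without money, Blanchard and Jaillet (2024). We compare them by weak majorization and mix them by random transpositions (Marshall et al. 2011). Our recursion on an ordered vector resembles that of Derman et al. (1972). Finally, requiring the rewards in each lane to decrease gives patience sorting, which uses about $2\sqrt n$ piles for continuous rewards (Aldous and Diaconis 1999). Acceptance needs only a decrease in expectation, and this accounts for the smaller exponent.

Section 2 gives the model and the main theorem. Section 3 derives the exact condition, and §4 develops its implications. Extensions and limitations are discussed in §5, and §6 concludes. Proofs are in the appendix.

## 2. Problem Formulation and Main Result

### 2.1. Basic Model

There are $n$ candidates, of whom $n_i=np_i$ have type $i\in\{1,\dots,m\}$. Kidneys $X_1,\dots,X_n$ arrive one per period. They are independent copies of a random element $X$ with known distribution. Giving kidney $x$ to type $i$ yields a measurable reward $R_i(x)\in[0,B]$.

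An *allocation policy* $\Pi$ assigns each arriving kidney to a type or discards it. It does not see future kidneys and gives type $i$ at most $n_i$ kidneys. Let $R^\Pi$ be its total undiscounted reward when all offers are accepted.

As in SZ, candidates discount by $\delta\in(0,1]$, share the planner's information, receive zero if never transplanted, and accept when indifferent. A refused kidney is lost. Put

$$H=1+\delta+\dots+\delta^{n-1},\qquad \rho=\frac{1-\delta}{\delta}.$$

A *partition policy* gives type $i$ the kidneys in a domain $A_i$ of probability $\pi_i$. Condition (9) of SZ is

$$\inf_{x\in A_i}R_i(x)\ \ge\ (1+\rho/\pi_i)^{-K}\,E[R_i(X)\mid X\in A_i].\tag{1}$$

### 2.2. Lanes and Fixed Lists

A *$K$-lane policy* sends each kidney to one of $K$ lanes of some type, or discards it. The decision may depend on the kidneys seen so far and on the planner's lotteries, but not on candidates' responses.

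The kidney is offered to the holder of the lane. If the lane is vacant, the first waiting candidate of that type who holds no lane becomes its holder. If there is no such candidate, the kidney is lost. A holder who accepts leaves, and a holder who refuses keeps the lane. When nobody refuses, each type is served first-come-first-transplanted (FCFT).

The number $K$ still measures the penalty. If a type receives $N$ kidneys, the gaps between successive kidneys in a lane, including the gap after the last one, total at most $N$. The average gap is therefore at most $K$ kidneys.

We also consider policies with *$L$ fixed lists* per type. The candidates of each type are divided in advance into $L$ FCFT lists. Kidneys are sent to lists without regard to responses, and a candidate who refuses remains first in her list. This is the penalty-free rule of SZ, with each list treated as a type.

In either setting a candidate faces an optimal stopping problem. Let $\mathcal F_t$ be the public record at the time of the offer in period $t$. Future kidneys are independent of it. Let $Y_t^k$ be the reward of the kidney sent to lane or list $k$ in period $t$, or zero if none is sent. Continuation values satisfy

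$$C_n^k=0,\qquad U_t^k=\max\{Y_t^k,C_t^k\},\qquad C_{t-1}^k=\delta E[U_t^k\mid\mathcal F_{t-1}].\tag{2}$$

An offer is accepted if and only if $Y_t^k\ge C_t^k$. A policy is *incentive compatible* if, almost surely, this inequality holds whenever a kidney is sent to $k$.

**Theorem 1.** *Let $\Pi$ be any allocation policy, for example an exactly optimal one. For an integer $\ell\ge1$, put*

$$K_\ell=\left\lfloor 3\ell+\tfrac32\,\ell^{2/3}H^{1/3}\right\rfloor .$$

*(a) There is an incentive compatible $K_\ell$-lane policy whose reward is almost surely at least $R^\Pi-2^{-\ell}nB$. If all rewards are at least $2^{-\ell}B$, it makes exactly the assignments of $\Pi$.*

*(b) For every $L$, there is an incentive compatible policy with at most $L$ fixed lists per type whose reward is almost surely at least $R^\Pi-(2^{-\ell}+K_\ell/L)\,nB$.*

*(c) Suppose each $R_i(X)$ has a density bounded by $\bar f$. Under any policy with $K$ lanes or $K$ fixed lists per type, incentive compatible or not, the expected number of transplants is at most*

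$$4m(\bar fB)^{2/3}\,\frac{K}{H^{1/3}}\;n .$$

Taking $\ell=\lceil\log_2 n\rceil$ in (a) gives a total loss of at most $B$. Since $K_\ell\le4.5\,\ell H^{1/3}$, part (b) gives a loss of $o(n)$ without penalties whenever $L/H^{1/3}\to\infty$. By (c), for fixed $m$, $B$ and $\bar f$, the fraction of kidneys used tends to zero if $K/H^{1/3}\to0$.

The idea of the proof is to keep the lanes' continuation values on a grid and to send each kidney to the lane whose value is nearest its reward. A lottery then exchanges that lane with a neighbor, making the recipient indifferent. Each lane's value thus performs a random walk with steps of order $1/K$. Without discounting, a lane takes about $n/K$ steps and accumulates variance of order $n/K^3$. A bounded supermartingale can accumulate only bounded variance, which leads to $K\asymp n^{1/3}$.

## 3. Structure of the Optimal Dealing Rule

Fix one type, with reward function $R$, and a domain $A$ of probability $\pi>0$. Let

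$$\mu(\cdot)=P(X\in A,\ R(X)\in\cdot\,),$$

and let $b$ and $c$ be the smallest and largest points of the support of $\mu$. A *dealing rule* sends every kidney in $A$ to a lane throughout the horizon. Let $K^*(n)$ be the least number of lanes in an incentive compatible dealing rule.

### 3.1. The Ladder Recursion

A *ladder* is a vector $g=(g_1,\dots,g_K)$ with $0\le g_1\le\dots\le g_K$. Its coordinates are called *rungs*, and we set $g_{K+1}=\infty$. For any vector $v$, let $S_j(v)$ be the sum of its $j$ smallest coordinates. Define

$$\eta(a,a')=\int\big(\min\{r-a,\ a'-r\}\big)^+\mu(dr).$$

Lemma 1 in the appendix shows that the equations

$$S_j(\Phi(g))=\delta\,\big[S_j(g)+\eta(g_j,g_{j+1})\big],\qquad j=1,\dots,K,\tag{3}$$

define a ladder $\Phi(g)$. Put $g^t=\Phi^{n-t}(0)$.

The *ladder rule* keeps one lane on each rung, starting from an arbitrary placement. Suppose a kidney in $A$ with reward $r$ arrives in period $t$, and write $g=g^t$.

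- If $r\ge g_K$, send the kidney to the lane on rung $K$.
- If $g_j\le r<g_{j+1}$ with $j<K$, send it to the lane on the nearer of these two rungs. *After* the candidate responds, exchange the lanes on the two rungs with probability

$$\frac{\min\{r-g_j,\ g_{j+1}-r\}}{g_{j+1}-g_j}.\tag{4}$$

**Theorem 2.** *An incentive compatible dealing rule with $K$ lanes exists if and only if the lowest rung of $\Phi^{n-1}(0)$ is at most $b$. In that case, the ladder rule is almost surely well defined and is incentive compatible.*

Thus $O(nK)$ evaluations of $\eta$ decide feasibility over all randomized, history-dependent rules.

### 3.2. Long Horizons

For $\delta<1$, let $K^*(\infty)=\sup_nK^*(n)$.

**Corollary 1.** *Let $\delta<1$. Then $K^*(\infty)\le K$ if and only if there are finite numbers $b=a_1\le\dots\le a_K$ such that, with $a_{K+1}=\infty$,*

$$\eta(a_j,a_{j+1})\le\rho\,(a_1+\dots+a_j),\qquad j=1,\dots,K.\tag{5}$$

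For $K=1$, this is (1) with the essential infimum in place of the infimum. For larger $K$, the sum on the right shows that the impatience of all lower lanes helps to secure acceptance at rung $j$.

**Proposition 1.** *If $b>0$, then $K^*(n)\le 3+\frac32\big(\pi H(c-b)/b\big)^{1/3}$.*

### Illustrative Example

Take one type, $\pi=\delta=1$, and rewards uniform on $[1/2,1]$. Rotation needs $n$ lanes, because a candidate who is sure of another offer refuses every reward below $3/4$.

For $n=6$ and $K=2$, recursion (3) gives $g^t=((5-t)/16,\ 3/4)$ for $t\le5$, so two lanes suffice. For $n=40{,}000$, Proposition 1 shows that 54 lanes suffice.

## 4. Implications of Patient Choice

The exact condition yields sharp constants.

**Theorem 3.** *Suppose $0<b<c$ and $\mu$ has a continuous positive density $f$ on $[b,c]$.*

*(a) If $\delta=1$, then $K^*(n)\sim\gamma n^{1/3}$ as $n\to\infty$. Here $\gamma=\int_b^c\sqrt{3f/(4Z)}$, and $Z$ is the unique positive continuous solution on $[b,c]$ of*

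$$Z(x)=\int_b^c\min\{x,z\}\sqrt{\frac{3f(z)}{4Z(z)}}\;dz.\tag{6}$$

*(b) Let $G(x)=\int_b^xz\sqrt{f(z)}\,dz$. As $\delta\uparrow1$,*

$$K^*(\infty)\sim(6\rho)^{-1/3}\int_b^c\sqrt{f(x)}\;G(x)^{-1/3}\,dx .$$

The next result compares our policies with those that satisfy (1), including when lanes are scarce.

**Proposition 2.** *Suppose each $R_i(X)$ has a density bounded by $\bar f$.*

*(a) Condition (1) implies $\pi_i\le\sqrt{2\bar fBK\rho}$.*

*(b) If the optimal expected reward without choice is at least $vn$, where $v>0$, then the optimal expected reward over $K$-lane policies is $\Theta\big(n\min\{1,KH^{-1/3}\}\big)$. The implied constants depend only on $m$, $B$, $\bar f$ and $v$.*

By (a), covering a fixed domain under (1) takes $\Omega(\rho^{-1})$ lanes. Subdividing the domain and giving each piece its own lanes still takes $\Omega(\rho^{-1/2})$ in total. The ladder rule takes $O(\rho^{-1/3})$ when $b>0$.

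The case $K=1$ is exactly the penalty-free system of SZ, with one FCFT list per type. There, their second-best partition policy earns $O(n\rho^{1/2})$. For $\delta\in[1/2,1)$ and $n\ge1/\rho$, part (b) attains order $n\rho^{1/3}$. The improvement factor is unbounded as $\delta\uparrow1$.

Finally, for fixed $\delta<1$, lanes can be turned into fixed lists without increasing their number.

**Proposition 3.** *Fix $\delta<1$ and a partition with $\pi_i=p_i>0$. Suppose $K_i^*(\infty)$ is finite for each domain $A_i$. Then there is an incentive compatible policy with $K_i^*(\infty)$ fixed lists for type $i$ whose expected loss, relative to the partition policy without choice, is $O(\sqrt n)$.*

## 5. Extensions and Limitations

The planner needs only an upper bound on patience, and risk aversion does no harm. Suppose a candidate has discount factor $\delta'\le\delta$ and a concave increasing utility $\varphi$ with $\varphi(0)=0$. If she refuses reward $r$ in period $t$ under an incentive compatible policy and stops at a later time $\tau$, concavity gives

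$$E[(\delta')^{\tau-t}\varphi(Y_\tau)\mid\mathcal F_t]\le\varphi\big(E[\delta^{\tau-t}Y_\tau\mid\mathcal F_t]\big)\le\varphi(r).$$

Acceptance therefore remains optimal even when these characteristics are private.

The lower bounds rely on public information and on dealing that ignores responses. They do not cover a planner who conceals the record or reroutes kidneys to punish a refusal. Also, $K$ bounds only the average gap between offers, and a particular lane may wait much longer. Like the basic model of SZ, ours omits candidate arrivals, changes in health, private reward functions, and equity across types.

## 6. Concluding Remarks

In this model, patient choice can be accommodated by changing how offers are dealt within a type while leaving the allocation across types essentially intact. For a given partition, the ladder rule does so with the fewest lanes. Finding the exactly optimal policy when there are too few lanes remains open. Proposition 2 determines its value up to constant factors for bounded densities.

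## Appendix. Main Proofs

Theorem 1 uses Theorem 2 and Proposition 1, so we prove those first.

### Preliminaries

Write $v\preceq v'$ if $S_j(v)\le S_j(v')$ for $j=1,\dots,K$. Each $S_j$ is a minimum of coordinate sums, so it is nondecreasing, concave and positively homogeneous. Set $S_0=0$ and $S_{K+1}=\infty$.

The function $\eta(a,a')$ is nonincreasing in $a$ and nondecreasing in $a'$. It vanishes if $a'\le\max\{a,b\}$ or $a\ge c$.

For a ladder $g$ and a kidney $x$ with $r=R(x)$, define $u(g,x)$ as follows.

- If $x\notin A$ or $r<g_1$, let $u(g,x)=g$.
- If $x\in A$ and $r\ge g_K$, replace $g_K$ by $r$.
- If $x\in A$ and $g_j\le r<g_{j+1}$ with $j<K$, replace $(g_j,g_{j+1})$ by $(g_j+d,\ g_{j+1}-d)$, where $d=\min\{r-g_j,\ g_{j+1}-r\}$.

**Lemma 1.** *(i) The vector $\Phi(g)=\delta E[u(g,X)]$ is a ladder and satisfies (3).*

*(ii) The map $\Phi$ is continuous and preserves $\preceq$. In particular, $\Phi^\tau(0)\preceq\Phi^{\tau+1}(0)$ for all $\tau$.*

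*(iii) If $U\succeq g$, $x\in A$, and some coordinate of $U$ equals $R(x)$, then $U\succeq u(g,x)$.*

**Proof.** Since $d\le(g_{j+1}-g_j)/2$, every $u(g,x)$ is a ladder. For $x\in A$ and every $j$, inspection gives

$$\begin{aligned}S_j(u(g,x))&=S_j(g)+\big(\min\{r-g_j,\ g_{j+1}-r\}\big)^+\\&=\max\big\{S_j(g),\ \min\{S_{j-1}(g)+r,\ S_{j+1}(g)-r\}\big\}.\end{aligned}\tag{7}$$

Averages of ladders are ladders, and $S_j$ is linear on ladders. Hence the first line proves (i). The second line is nondecreasing and Lipschitz in the partial sums of $g$. Together with $0\preceq\Phi(0)$, this proves (ii).

For (iii), sort the coordinates of $U$. If the coordinate equal to $r$ is among the first $j$, then

$$S_j(U)\ge S_{j-1}(U)+r\ge S_{j-1}(g)+r.$$

Otherwise $j<K$, and $S_j(U)+r\ge S_{j+1}(U)\ge S_{j+1}(g)$. In either case $S_j(U)$ is at least the minimum in the second line of (7). It is also at least $S_j(g)$. □

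**Lemma 2.** *Run the ladder rule with any ladders satisfying $g^t=\Phi(g^{t+1})$ and $g_1^t\le b$. Let $\sigma_t(k)$ be the rung of lane $k$ when $X_t$ arrives, and put $W_t^k=u_{\sigma_t(k)}(g^t,X_t)$. Then $\delta^tW_t^k$ is a nonnegative supermartingale, and $W_t^k=R(X_t)$ whenever $X_t$ is sent to lane $k$.*

*Consequently, the rule is incentive compatible. It remains so if some offers are withheld on the basis of the public record.*

**Proof.** Almost surely $R(X_t)\ge b\ge g_1^t$ on $\{X_t\in A\}$, so the rule is defined. The coordinate of $u$ at the selected rung equals $R(X_t)$ by construction.

The lottery that determines $\sigma_{t+1}$ is drawn after the response, so it is not part of $\mathcal F_t$. The exchange (4) gives the two lanes involved expected rung values $g_j^t+d$ and $g_{j+1}^t-d$. All other lanes stay in place. Therefore

$$E\big[g^t_{\sigma_{t+1}(k)}\mid\mathcal F_t\big]\le W_t^k,$$

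with equality except possibly on the top rung. Since $X_{t+1}$ is independent of $(\mathcal F_t,\sigma_{t+1})$,

$$\delta E[W_{t+1}^k\mid\mathcal F_t,\sigma_{t+1}]=\Phi(g^{t+1})_{\sigma_{t+1}(k)}=g^t_{\sigma_{t+1}(k)}.$$

These two relations give the supermartingale property.

Whether or not offers are withheld, $0\le Y_s^k\le W_s^k$ for all $s$. By optional stopping, refusing in period $t$ is worth at most $W_t^k$, which is the reward on offer. □

The same proof applies when the public record includes other independent lotteries, such as those of ladder rules run in parallel.

### Proof of Theorem 2

**Sufficiency.** If $g_1^1\le b$, Lemma 1(ii) gives $g_1^t\le b$ for all $t$. Lemma 2 then applies.

**Necessity.** Consider any incentive compatible rule, and let $C_t$ and $U_t$ be the vectors in (2). We show by backward induction that $C_t\succeq g^t$ almost surely. Both vectors vanish at $t=n$.

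Suppose $C_t\succeq g^t$. Then $U_t\succeq g^t$, because $U_t\ge C_t$ coordinatewise. If $X_t\in A$, incentive compatibility makes the selected coordinate of $U_t$ equal to $R(X_t)$. By Lemma 1(iii), $U_t\succeq u(g^t,X_t)$, and this also holds when $X_t\notin A$. Jensen's inequality and independence give

$$S_j(C_{t-1})\ge\delta E[S_j(U_t)\mid\mathcal F_{t-1}]\ge\delta E[S_j(u(g^t,X))]=S_j(g^{t-1}).$$

This completes the induction. In period 1, every lane has continuation value at least $g_1^1$. Hence $R(X_1)\ge g_1^1$ almost surely on $\{X_1\in A\}$, which means that $b\ge g_1^1$. □

### Proof of Corollary 1

Condition (5) says that $\Phi(a)\preceq a$. Since $0\preceq a$, it implies $\Phi^\tau(0)\preceq a$ for all $\tau$, and Theorem 2 applies.

Conversely, suppose $K$ lanes suffice for every $n$. The partial sums of $\Phi^\tau(0)$ are nondecreasing in $\tau$, and all rungs stay in $[0,B]$. The iterates therefore converge to a ladder $g^\infty$ with

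$$\Phi(g^\infty)=g^\infty,\qquad g_1^\infty\le b.\tag{8}$$

Put $a_j=\max\{g_j^\infty,b\}$. If $g_{j+1}^\infty\le b$, then $\eta(a_j,a_{j+1})=0$. Otherwise $a_{j+1}=g_{j+1}^\infty$, and

$$\eta(a_j,a_{j+1})\le\eta(g_j^\infty,g_{j+1}^\infty)=\rho S_j(g^\infty)\le\rho S_j(a).\qquad\square$$

### Proof of Proposition 1

One lane suffices if $b=c$. Otherwise put

$$N=\frac{\pi H(c-b)}{b},\qquad J=\lceil N^{1/3}\rceil,\qquad\kappa=\frac{\pi(c-b)}{2J^2}.$$

**Step 1: A grid.** On $[b,c]$, define

$$\psi(x)=\frac{x-b}{c-b}+\frac{\mu([b,x])}{\pi}.$$

This function is right-continuous and strictly increasing, with $\psi(c)=2$. Let $a_j=\min\{x\in[b,c]:\psi(x)\ge2j/J\}$ for $j=0,\dots,J$. Then $a_0=b$, $a_J=c$, and

$$\frac{a_{j+1}-a_j}{c-b}+\frac{\mu((a_j,a_{j+1}))}{\pi}\le\frac2J.$$

The product of the two terms on the left is at most $J^{-2}$. Hence

$$\eta(a_j,a_{j+1})\le\tfrac12(a_{j+1}-a_j)\,\mu((a_j,a_{j+1}))\le\kappa.$$

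Also $\eta(a_J,\infty)=0$.

**Step 2: Reserve rungs.** Let $M=\lceil\kappa H/b\rceil$, $w_0=0$, and $w_{\tau+1}=\delta(w_\tau+\kappa/M)$. For $\tau\le n-1$, we have $w_\tau\le\kappa H/M\le b$. Let $h^\tau$ be the ladder consisting of $M$ copies of $w_\tau$ followed by $a_0,\dots,a_J$.

We claim that $\Phi(h^\tau)\preceq h^{\tau+1}$ for $\tau\le n-2$. For $j\le M$, the $\eta$ term in (3) vanishes and $\delta jw_\tau\le jw_{\tau+1}$. For $j>M$,

$$S_j(\Phi(h^\tau))\le\delta(Mw_\tau+\kappa)+a_0+\dots+a_{j-M-1}=S_j(h^{\tau+1}).$$

By Lemma 1(ii), $\Phi^{n-1}(0)\preceq h^{n-1}$, so the lowest rung of $\Phi^{n-1}(0)$ is at most $b$. Theorem 2 gives $K^*(n)\le J+1+M$. Finally, $J\le N^{1/3}+1$ and $M\le N^{1/3}/2+1$. □

### Proof of Theorem 1

**Part (a).** Divide $[2^{-\ell}B,B]$ into $\ell$ disjoint intervals $I_s$ with endpoints $2^{-s}B$ and $2^{1-s}B$. For each type $i$, let $A_{is}=\{x:R_i(x)\in I_s\}$, and let $\pi_{is}$ be its probability. Ignore null domains.

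On each remaining domain, $(c-b)/b\le1$. By Proposition 1 and Theorem 2, it has an incentive compatible ladder rule with at most $3+\frac32(\pi_{is}H)^{1/3}$ lanes. Since $\sum_s\pi_{is}^{1/3}\le\ell^{2/3}$, each type uses at most $K_\ell$ lanes.

Run all these rules on the entire kidney sequence, with independent lotteries. Also simulate $\Pi$ as though all its assignments were carried out. When $\Pi$ assigns $X_t$ to type $i$ and $X_t\in A_{is}$, send the kidney to the lane selected by the rule for $A_{is}$. Withhold all other offers, but perform every exchange lottery as usual.

By Lemma 2, this policy is incentive compatible. Type $i$ receives at most $n_i$ offers, so a recipient is always available. The only assignments of $\Pi$ that are omitted have rewards below $2^{-\ell}B$.

**Part (b).** For each type with $n_i>0$, divide the candidates into at most $L$ lists of size at most $s_i=\lceil n_i/L\rceil$. The *quota* of a list is its initial size.

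Simulate the policy of part (a). When it sends a kidney to a lane with no attached list, attach an unused list of that type. If none remains, discard the kidney. A kidney sent to a lane is offered to its attached list, and the list is detached permanently once it has received its quota of offers.

None of these decisions depends on responses. Each list receives a subset of the offers of a single lane, so the optional stopping bound in Lemma 2 gives incentive compatibility.

Suppose this procedure discards a kidney of type $i$. Then every list of that type has been used. All detached lists have met their quotas, and each of the at most $K_\ell$ attached lists lacks at most $s_i-1$ offers. At least $n_i-K_\ell(s_i-1)$ offers have therefore been made. The number of additional discards for this type is at most $K_\ell(s_i-1)\le K_\ell n_i/L$. Summing over types proves (b).

**Part (c).** Fix a lane or list of type $i$ and omit its index. Put $V_t=E[U_t\mid\mathcal F_{t-1}]$ and $V_{n+1}=0$. Then $U_t,V_t\in[0,B]$ and $U_t\ge\delta V_{t+1}$.

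The function $\phi(y)=2By-y^2$ is increasing and concave on $[0,B]$, with $\phi(0)=0$. Thus $\phi(U_t)\ge\delta\phi(V_{t+1})$, and

$$E(U_t-V_t)^2=E\phi(V_t)-E\phi(U_t)\le E\phi(V_t)-\delta E\phi(V_{t+1}).$$

Summing, and using $H\le n$ and $(1-\delta)H\le1$, gives

$$\sum_{t=1}^nE(U_t-V_t)^2\le B^2\big[1+n(1-\delta)\big]\le\frac{2nB^2}{H}.$$

An acceptance in period $t$ implies $U_t=R_i(X_t)$. For any $h>0$, it therefore implies that $|R_i(X_t)-V_t|\le h$ or $|U_t-V_t|>h$. The first event has probability at most $2\bar fh$, because $X_t$ is independent of $V_t$. Applying Markov's inequality to the second, the expected number of acceptances is at most

$$2n\bar fh+\frac{2nB^2}{Hh^2}.$$

Take $h=(B^2/(\bar fH))^{1/3}$ and sum over the $mK$ lanes or lists. □

### Proof of Theorem 3(a)

**Step 1: The limiting profile.** As a map of $\log Z$, the logarithm of the right side of (6) is a contraction of $C[b,c]$ with ratio $1/2$. This proves existence and uniqueness.

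Put $w=\sqrt{3f/(4Z)}$, and define $\xi:[0,\gamma]\to[b,c]$ by $\int_{\xi(y)}^cw=y$. Then $\xi'=-1/w(\xi)$. Extend $\xi$ beyond $\gamma$ along its tangent line, and set

$$D(y)=y\,\xi(y)+\int_y^\gamma\xi .$$

The function $D$ is nonincreasing, and $D(\gamma)=b\gamma>0$. A change of variables in (6) shows that $D=Z\circ\xi$ on $[0,\gamma]$. On that interval, therefore,

$$\tfrac14f(\xi)\,(\xi')^2=\tfrac13D.\tag{9}$$

For $z$ near $\gamma$, define $F_z(\lambda,k)=\lambda\int_{k/\lambda}^z\xi$. Then

$$\partial_\lambda F_z(\lambda,k)=D(k/\lambda)+\int_\gamma^z\xi.\tag{10}$$

Let $x_k=F_z(\lambda,k)-F_z(\lambda,k+1)$, which is the average of $\xi$ over $[k/\lambda,(k+1)/\lambda]$. For $k\ge1$, uniform continuity of $\xi'$ gives $x_{k-1}-x_k=(1+o(1))|\xi'(k/\lambda)|/\lambda$ as $\lambda\to\infty$. For $b\le a\le a'\le c$, the mean value theorem gives

$$\eta(a,a')=\tfrac14f(\zeta)(a'-a)^2\quad\text{for some }\zeta\in[a,a'].\tag{11}$$

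By (9), uniformly for $1\le k\le\gamma\lambda-1$,

$$\eta(x_k,x_{k-1})=(1+o(1))\frac{D(k/\lambda)}{3\lambda^2}.\tag{12}$$

The upper bound in (12) also holds for $|k-\gamma\lambda|\le1$, since $\mu$ has no mass below $b$. It holds for $k=0$ with $x_{-1}=\infty$, since $\eta(x_0,\infty)\sim f(c)\xi'(0)^2/(8\lambda^2)$.

**Step 2: Comparison.** For a given $K$, put $\hat T_k^\tau=S_{K-k}(\Phi^\tau(0))$. For $0\le k<K$, recursion (3) reads $\hat T_k^{\tau+1}=(\Psi\hat T^\tau)_k$, where

$$(\Psi T)_k=T_k+\eta(T_k-T_{k+1},\ T_{k-1}-T_k),\qquad T_{-1}=\infty.$$

For arbitrary real sequences, the algebra in (7) gives

$$(\Psi T)_k=(1-\pi)T_k+\int\max\big\{T_k,\min\{T_{k+1}+r,\ T_{k-1}-r\}\big\}\,\mu(dr).$$

Thus $\Psi$ is monotone, satisfies $\Psi T\ge T$, and commutes with adding a constant.

For $\alpha>0$, put $\lambda_\tau=(\alpha(\tau+\tau_0))^{1/3}$. As $\tau_0\to\infty$, uniformly in $\tau\ge0$,

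$$\lambda_{\tau+1}-\lambda_\tau=\frac{\alpha+o(1)}{3\lambda_\tau^2}.\tag{13}$$

In the next two steps, $\tau_0$ is a large constant that does not depend on $n$.

**Step 3: Upper bound.** Fix $\alpha>1$ and $z>\gamma$ with $\xi(z)>0$. Let $T_k^\tau=F_z(\lambda_\tau,k)$ for $k\le z\lambda_\tau$, and let $T_k^\tau=0$ otherwise. These numbers are nonnegative and nondecreasing in $\tau$. We claim that $\Psi T^\tau\le T^{\tau+1}$.

If $k\ge\gamma\lambda_\tau+1$, then $T_{k-1}^\tau-T_k^\tau\le b$, so the $\eta$ term vanishes. Otherwise $k+1\le z\lambda_\tau$, and (10) and (13) give

$$T_k^{\tau+1}-T_k^\tau\ge(\alpha+o(1))\frac{D(k/\lambda_\tau)}{3\lambda_\tau^2}.$$

This exceeds the $\eta$ term by the upper bound in (12), which proves the claim.

Take $K=\lceil z\lambda_{n-1}\rceil+1$. Since $\hat T^0=0$ and $\hat T_K^\tau=0$, induction gives $\hat T^\tau\le T^\tau$. The lowest rung $\hat T_{K-1}^{n-1}$ is therefore zero. By Theorem 2, $\limsup K^*(n)/n^{1/3}\le z\alpha^{1/3}$.

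**Step 4: Lower bound.** Fix $\alpha<1$ and $0<z<\gamma$. Now let $T_k^\tau=F_z(\lambda_\tau,k+1)$ for $k+1\le z\lambda_\tau$, and let $T_k^\tau=0$ otherwise. We claim that $T^{\tau+1}\le\Psi T^\tau$.

This is immediate where $T_k^{\tau+1}=0$. Elsewhere $k+2\le\gamma\lambda_\tau$, and $T_l^\tau\ge F_z(\lambda_\tau,l+1)$ for $l=k-1,k,k+1$. Monotonicity and (12) give

$$(\Psi T^\tau)_k\ge F_z(\lambda_\tau,k+1)+(1+o(1))\frac{D((k+1)/\lambda_\tau)}{3\lambda_\tau^2}.$$

By (10) and (13), $T_k^{\tau+1}$ is at most the same expression with $\alpha+o(1)$ in place of $1+o(1)$. This proves the claim.

Take $K=K^*(n)$, and extend $\hat T_k^\tau$ by zero for $k>K$. Since $\hat T_{K-1}^\tau\le b$ for $\tau\le n-1$, the recursion now holds at every $k\ge0$. Induction gives $\hat T_k^\tau\ge T_k^\tau-T_0^0$. At $k=K$, this yields

$$T_0^0\ge T_K^{n-1}\ge b\,(z\lambda_{n-1}-K-1).$$

Hence $\liminf K^*(n)/n^{1/3}\ge z\alpha^{1/3}$. Let $z\to\gamma$ and $\alpha\to1$ in both bounds. □

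### Proof of Theorem 3(b)

**Step 1: A greedy ladder is optimal.** Set $a_1=b$ and write $s_j=a_1+\dots+a_j$. Stop if $\eta(a_j,\infty)\le\rho s_j$. Otherwise let $a_{j+1}$ be the largest solution of $\eta(a_j,a_{j+1})=\rho s_j$.

Let $a'$ be any solution of (5). If $a'_l\le a_l$ for all $l\le j$, then

$$\eta(a_j,a'_{j+1})\le\eta(a'_j,a'_{j+1})\le\rho s_j.$$

So either the construction stops at $j$, or $a'_{j+1}\le a_{j+1}<\infty$. By induction and Corollary 1, it stops at exactly $K=K^*(\infty)$. Proposition 1 gives $K=O(\rho^{-1/3})$, and $K\ge2$ for small $\rho$.

**Step 2: Asymptotics.** For $j<K$, we have $a_j<c$ and $\rho s_j=O(\rho^{2/3})$. By (11), the gaps $\Delta_j=a_{j+1}-a_j$ with $j\le K-2$ are uniformly $O(\rho^{1/3})$. So is $\min\{a_K,c\}-a_{K-1}$. If $a_K<c$, the stopping condition gives $c-a_K=O(\rho^{1/3})$. Hence $a_{K-1}\to c$.

For $j\le K-2$, equation (11) gives $\sqrt{\rho s_j}=\frac12\sqrt{f(\zeta_j)}\,\Delta_j$ with $\zeta_j\in[a_j,a_{j+1}]$. Since $a_{j+1}/s_j\le c/(bj)$,

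$$\sqrt\rho\,\big(s_{j+1}^{3/2}-s_j^{3/2}\big)=\tfrac34\,a_{j+1}\sqrt{f(\zeta_j)}\,\Delta_j\,\big(1+O(1/j)\big).$$

The error terms sum to $O(\rho^{1/3}\log(1/\rho))$, and the main terms form a Riemann sum. Thus, uniformly for $j<K$,

$$\rho^{1/3}s_j=s(a_j)+o(1),\qquad\text{where } s(x)=\big(\tfrac34G(x)\big)^{2/3}.$$

Summation by parts in $K-1=\sum_{j<K}(s_j-s_{j-1})/a_j$, with $s_0=0$, now gives

$$\rho^{1/3}K\to\frac{s(c)}{c}+\int_b^c\frac{s(x)}{x^2}\,dx=\int_b^c\frac{s'(x)}{x}\,dx=\int_b^c\frac{\sqrt{f(x)}}{(6G(x))^{1/3}}\,dx.\qquad\square$$

### Proof of Proposition 2

(a) Let $b$ and $\bar r$ be the essential infimum and the conditional mean of the reward on $A_i$. Condition (1) implies $b\ge(1-K\rho/\pi_i)\bar r$, so $\pi_i(\bar r-b)\le K\rho B$. A measure on $[b,\infty)$ with mass $\pi_i$ and density at most $\bar f$ has first moment about $b$ at least $\pi_i^2/(2\bar f)$. Combining the two inequalities proves (a).

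(b) The upper bound follows from Theorem 1(c) and the trivial bound $nB$. For the lower bound, choose $\ell$ with $2^{-\ell}B\le v/2$ and apply Theorem 1(a) to an optimal policy. For each type, keep the $\min\{K,K_\ell\}$ lanes with the largest expected rewards and withhold all other offers. By Lemma 2, the resulting policy is incentive compatible. It earns at least $\min\{1,K/K_\ell\}\,vn/2$, and $K_\ell\le4.5\,\ell H^{1/3}$. □

### Proof of Proposition 3

For each type, run the ladder rule with the fixed point $g^\infty$ from (8) in every period. Lemma 2 shows that it is incentive compatible.

The rung $\sigma_t(k)$ of lane $k$ is a finite Markov chain with a symmetric transition matrix $Q$. It stays in one irreducible class, on which the stationary distribution is uniform. Let $q(j)$ be the probability that a period's kidney is sent to rung $j$, and let $\bar q_k$ be the average of $q$ over the class of lane $k$. Then $\sum_k\bar q_k=p_i$.

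On that class, solve $h-Qh=q-\bar q_k$. The variables

$$\mathbf 1\{X_t\text{ is sent to lane }k\}-\bar q_k+h(\sigma_{t+1}(k))-h(\sigma_t(k))$$

are bounded martingale differences. The number $N_k$ of kidneys sent to lane $k$ therefore satisfies $E|N_k-n\bar q_k|=O(\sqrt n)$.

Give lane $k$ a fixed list of $n\bar q_k$ candidates, rounding so that the sizes sum to $n_i$. The expected number of kidneys that find an empty list is $O(\sqrt n)$. Every other kidney is transplanted into the type prescribed by the partition. □
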